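# Auxiliary Problem Principle with Prescheduled Core Functions: Acceleration without Feedback and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The varying auxiliary problem principle (VAPP-AL) of Zhao, Zhu and Jiang lets the core function change at every iteration, within curvature bounds $\beta<B$. Its non-ergodic rates, of order $1/t$ for the squared residual, are those of a fixed core. We ask whether variation can do better when the cores are *prescheduled*. Such cores are drawn in advance, given only the method parameters, the dimension $n$, the horizon $t$ and a bound on the initial distance to a solution. We consider smooth convex objectives with affine local constraint sets, and we measure the smallest squared KKT residual in $t$ iterations.

For every $B>\beta$ we construct a random schedule of nonquadratic, nonseparable cores that attains $t^{-2+o(1)}$ with high probability whenever $n=t^{o(1)}$. No choice of cores improves on $t^{-2}$. A fixed core cannot improve on $1/t$, and a schedule of quadratic cores cannot improve on $t^{-1-1/n}$. Finally, if $n\ge Ct^3\log t$, then no schedule improves on $1/t$. The optimal exponent for prescheduled cores on this class is therefore 2 in each fixed dimension, and 1 for dimension-free bounds.

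## 1 Introduction

This paper concerns the linearly constrained convex problem

$$
\text{(P)}:\qquad \min\ G(u)+J(u)\quad\text{s.t.}\quad Au=b,\quad u\in U\subset\mathbf R^n, \tag{1}
$$

with $G$ smooth and $A\in\mathbf R^{m\times n}$. Cohen and Zhu [3] solve it by linearizing the coupling terms of the augmented Lagrangian and adding the Bregman distance $D_K(u,v)=K(u)-K(v)-\langle\nabla K(v),u-v\rangle$ of a core function $K$. Zhao, Zhu and Jiang [18] allow a new core at each step.

---

**Varying Auxiliary Problem Principle (VAPP-AL)**

Given $u^0\in U$ and $p^0\in\mathbf R^m$, for $k=0,1,\dots$ compute

$$
u^{k+1}=\arg\min_{u\in U}\ \langle\nabla G(u^k),u\rangle+J(u)+\langle p^k+\gamma(Au^k-b),Au\rangle+\tfrac1\epsilon D_{K^k}(u,u^k), \tag{2}
$$

$$
p^{k+1}=p^k+\rho(Au^{k+1}-b). \tag{3}
$$

---

For the quantity $\|u^{k+1}-u^k\|^2+\|p^{k+1}-p^k\|^2$, the paper [18] states a best-iterate rate $O(1/t)$, and a last-iterate rate $o(1/t)$ for Jacobian quadratic cores. Three lines of work bear on whether varying the core can improve the exponent.

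- **Fixed core functions.** The $o(1/t)$ rate for proximal Jacobian decomposition is due to Deng et al. [5]. The exponent 1 is sharp for several stationary Euclidean methods; see Davis and Yin [4], Golowich et al. [6], and Lu and Yang [10]. These lower bounds do not cover a sequence of nonquadratic cores.

- **Modified iterations.** Anchoring gives squared residuals of order $1/t^2$ [9, 16]. Tran-Dinh and Zhu [13] obtain optimal non-ergodic rates for decomposition methods through extrapolation and changing parameters. Zhao and Zhu [17] accelerate the auxiliary problem principle under strong convexity, using a growing penalty. All of these alter (2)–(3) or its parameter bounds.

- **Step-size schedules.** Shugart and Altschuler [12] obtain optimal rates for gradient descent-ascent on quadratic problems, using schedules with negative steps. Wu et al. [15] obtain nearly optimal rates for the extragradient method on unconstrained biaffine problems, using power-law steps. They leave open whether this extends to convex-concave problems. These are the closest results to ours, since they also accelerate an unchanged method by a schedule fixed in advance.

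Our goal is to determine what a schedule of cores can achieve. We keep $\epsilon,\gamma,\rho$ constant and keep the curvature in a band $[\beta,B]$, however narrow. We assume $J=0$ and $U$ affine, and we measure the best iterate. Theorem 1 gives a random schedule with squared residual $t^{-2+o(1)}$ in dimension $t^{o(1)}$, for all smooth convex $G$. Theorems 2 and 3 give the lower bounds in Table 1. The last of them covers all schedules of nonquadratic cores in high dimension.

| Core functions | Worst-case smallest squared residual |
|---|---|
| Arbitrary, even chosen from the iterates | $\Omega(t^{-2})$ |
| One fixed core | $\Omega(t^{-1})$ |
| Prescheduled and quadratic | $\Omega(t^{-1-1/n})$ |
| Best schedule, $n=t^{o(1)}$ | $t^{-2+o(1)}$ |
| Best schedule, $n\ge Ct^3\log t$ | $\Theta(t^{-1})$ |

*Table 1. Rates under Assumptions 1 and 2, for initial distance at most 1. For random schedules, each bound holds with probability at least 4/5.*

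Several ideas are borrowed. Fine ripples in our cores produce a mean displacement of the iterates, as in the stochastic Stokes drift of Jansons and Lythe [8]. We use this displacement to imitate successively stronger regularizers, as in the recursive regularization of Allen-Zhu [1]. Their centers come from shifted grids, a device of Hochbaum and Maass [7]. The lower bounds combine a volume argument, used for games by Cheung and Piliouras [2], with concentration on random subspaces, as in Milman [11].

Section 2 gives the assumptions and the schedule. Section 3 proves its rate, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 VAPP-AL with Prescheduled Core Functions

### 2.1 Preliminaries

**Assumption 1.** The function $G$ is convex on $\mathbf R^n$ with $B_G$-Lipschitz gradient, and $J=0$. The set $U$ is an affine subspace of dimension $d\ge1$, possibly all of $\mathbf R^n$. The Lagrangian has a saddle point.

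**Assumption 2.** Numbers $0<\beta<B$ are given. Each $K^k$ is $\beta$-strongly convex on $\mathbf R^n$ with $B$-Lipschitz gradient. As in [18],

$$
0<\epsilon<\beta/(B_G+\gamma\|A\|^2),\qquad 0<\rho<2\gamma .
$$

We first normalize. Put $\bar\beta=(\beta+B)/2$ and $\eta=(B-\beta)/(B+\beta)$. Multiply $G$ by $\epsilon/\bar\beta$, the pair $(A,b)$ by $\sqrt{\gamma\epsilon/\bar\beta}$, the multiplier by $\sqrt{\epsilon/(\gamma\bar\beta)}$, and the cores by $1/\bar\beta$. After renaming $\rho/\gamma$ as $\rho$, we have

$$
\epsilon=\gamma=1,\quad \beta=1-\eta,\quad B=1+\eta,\quad B_G+\|A\|^2<1-\eta,\quad 0<\rho<2. \tag{4}
$$

We use these units throughout. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\eta$ and $\rho$.

Write $z=(u,p)\in U\times\mathbf R^m$. An *instance of radius $R$* is a problem satisfying Assumption 1 and (4), together with a starting point within Euclidean distance $R$ of a saddle point. A *schedule* is a random sequence of cores satisfying Assumption 2. Its law may depend on $n,t,R,\eta,\rho$, but not otherwise on the problem or the starting point. Deterministic schedules are included.

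Let $P$ be the orthogonal projector onto the direction space of $U$. Put $G_A(u)=G(u)+\frac12\|Au-b\|^2$ and

$$
s(z)=Au-b,\qquad g(z)=P\big(\nabla G_A(u)+A^\top p\big),\qquad r(z)^2=\|g(z)\|^2+\|s(z)\|^2 .
$$

Thus $r$ is the KKT residual of the augmented Lagrangian. We abbreviate the values at $z^k$ by $s^k,g^k,r_k$. The iteration becomes

$$
P\big(\nabla K^k(u^{k+1})-\nabla K^k(u^k)\big)=-g^k,\qquad p^{k+1}=p^k+\rho s^{k+1}. \tag{5}
$$

Hence $cr_k\le\|z^{k+1}-z^k\|\le Cr_k$, and $r_k^2$ is equivalent to the measure used in [18].

Let $\mathcal T$ be one step with the Euclidean core $\frac12\|u\|^2$:

$$
\mathcal Tz=\big(u-g(z),\ p+\rho(s(z)-Ag(z))\big).
$$

Define $|z|^2=\|u\|_M^2+\|p\|^2/\rho$, where $M=I-A^\top A$. This norm is equivalent to $\|z\|$, and $cr(z)\le|\mathcal Tz-z|\le Cr(z)$. For a core $K^k=\frac12\|u\|^2+\Phi$, equation (5) reads

$$
z^{k+1}=\mathcal Tz^k+\mathcal Ee^k,\qquad e^k=P\big(\nabla\Phi(u^k)-\nabla\Phi(u^{k+1})\big),\qquad \mathcal Ee=(e,\rho Ae). \tag{6}
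$$

### 2.2 A random schedule

**Pairs of cores.** Fix a smooth function $f$ with compact support in $(0,1)$ and $\int(f'')^2=2$. Let $0<\delta,\lambda<1$. Let $V:\mathbf R^n\to\mathbf R^n$ satisfy

$$
\|V\|\le1,\qquad \|\nabla V\|\le1,\qquad \nabla V\text{ is 1-Lipschitz}. \tag{7}
$$

Draw independently a uniform unit vector $\xi$, a uniform $\theta\in[0,1]$, and fair signs $(\sigma_i)_{i\in\mathbf Z}$. Put $F(x)=\sum_i\sigma_if(x+\theta-i)$. A *pair* consists of the consecutive cores $\frac12\|u\|^2+\Phi_0$ and $\frac12\|u\|^2+\Phi_1$, where

$$
\Phi_0(u)=\delta\lambda^2F\Big(\frac{\langle\xi,u\rangle}\lambda\Big),\qquad
\Phi_1(u)=-\delta\lambda^2\langle\xi,V(u)\rangle F'\Big(\frac{\langle\xi,u\rangle}\lambda\Big). \tag{8}
$$

Both $\nabla\Phi_i$ are bounded by $C\delta\lambda$ and are $C\delta$-Lipschitz. The cores therefore satisfy Assumption 2 when $\delta\le c$.

**The field $V$.** Let $\ell\ge C_0n$, where $C_0=C_0(\eta,\rho)$ is large enough for all the estimates below. Put $\bar x=\ell^3/2-3\ell$. Let $w$ be the even convex function with $w(0)=0$ and

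$$
w''(x)=1+\ell^{11}\min\{1,(|x|-\bar x)_+\}.
$$

It is quadratic on $[-\bar x,\bar x]$ and has steep walls outside. For $|x|\le\ell^3/2$ we have $|w'(x)|\le4\ell^{12}$.

Multiply $w'$ by a smooth cutoff that equals 1 for $|x|\le\ell^3/2-1$, vanishes for $|x|\ge\ell^3/2-\frac12$, and has two derivatives bounded by absolute constants. Extend the product from $[-\ell^3/2,\ell^3/2]$ to a function $\psi$ of period $\ell^3$. For $\zeta\in[0,\ell^3]^n$, define coordinatewise

$$
V(u)_j=\ell^{-13}\psi(u_j-\zeta_j),\qquad j=1,\dots,n. \tag{9}
$$

This field satisfies (7).

**Stages.** Let $T$ be even. A *stage $(1,T)$* draws $\zeta$ uniformly and then uses $T/2$ independent pairs with the field (9) and

$$
\lambda=\frac{n^2\ell^{15}}{\delta^2T}. \tag{10}
$$

A *stage $(D,T)$* replaces each of these cores $K$ by $D^2K(\cdot/D)$.

---

**Random core schedule**

Given $n$, $R$, $t\ge4$ and a failure probability $0<\alpha\le\frac12$, set

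$$
\ell=\frac{C_0n\log t}{\alpha},\quad \delta=e^{-40\sqrt{\log t\,\log\ell}},\quad D_0=R\max\{1,\rho^{-1/2}\},\quad T_0=2\lfloor t/4\rfloor .
$$

For $i=0,1,\dots$, while $T_i\ge\delta^{-6}$, append an independent stage $(D_i,T_i)$ and set

$$
D_{i+1}=\sqrt\delta\,D_i,\qquad T_{i+1}=2\big\lceil\sqrt\delta\,\ell^{-17}T_i\big\rceil .
$$

Use the Euclidean core thereafter.

---

If a stage is appended, then $t\ge\delta^{-6}$, and hence $t\ge\ell$. So every stage satisfies

$$
\ell\ge C_0n\log T,\qquad \delta\le\ell^{-40},\qquad T\ge\delta^{-6}. \tag{11}
$$

In particular $\lambda\le\delta^2$, and the cores satisfy Assumption 2.

## 3 Convergence Rate Analysis for the Random Schedule

**Theorem 1.** *Let $t\ge4$ and $0<\alpha\le\frac12$. On every instance of radius $R$ in dimension $n$, VAPP-AL with the random core schedule satisfies, with probability at least $1-\alpha$,*

$$
\min_{0\le k\le t}r_k^2\ \le\ \frac{R^2}{t^2}\exp\Big(C\sqrt{\log t\cdot\log\tfrac{n\log t}{\alpha}}\Big).
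$$

*For fixed $\alpha$ and $n=t^{o(1)}$, this bound is $R^2t^{-2+o(1)}$.*

We do not use the convergence theorems of [18]. Their proofs take weights bounded away from zero with $m^{k+1}\le(\beta/B)m^k$ for all $k$, and such weights do not exist when $\beta<B$.

The mechanism is as follows. The first core of a pair makes the iterate slightly more likely to land where that core has high curvature. The second core turns this bias into a mean displacement along $-PV$. Within one grid cell, the displacement acts like a strongly convex term added to $G$. The effect fails when the primal variable barely moves, so we must also show that such steps are rare.

We begin with a form of the standard contraction inequality. Write $\mathcal D(u,u')=\langle\nabla G_A(u)-\nabla G_A(u'),u-u'\rangle$.

**Lemma 1.** *If $B_G+\|A\|^2\le1-\eta/2$, then for all $z,z'\in U\times\mathbf R^m$,*

$$
|\mathcal Tz-\mathcal Tz'|^2+c\,|(\mathcal Tz-z)-(\mathcal Tz'-z')|^2+c\,\mathcal D(u,u')\le|z-z'|^2 .
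$$

*Proof.* Put $(x,y)=z-z'$, $(x^+,y^+)=\mathcal Tz-\mathcal Tz'$, $v=x^+-x$ and $h=\nabla G(u)-\nabla G(u')$. The inner product of the primal equation with $x^+\in\operatorname{range}P$ gives

$$
\langle Mv,x^+\rangle+\langle h,x^+\rangle+\langle y,Ax^+\rangle+\|Ax^+\|^2=0 .
$$

Using $y^+=y+\rho Ax^+$, and then $\|h\|^2\le B_G\langle h,x\rangle$, we obtain

$$
\begin{aligned}
|z-z'|^2-|\mathcal Tz-\mathcal Tz'|^2&=\|v\|_M^2+(2-\rho)\|Ax^+\|^2+2\langle h,x\rangle+2\langle h,v\rangle\\
&\ge\tfrac\eta2\|v\|^2+(2-\rho)\|Ax^+\|^2+\langle h,x\rangle .
\end{aligned}
$$

The two terms to be bounded equal $\|v\|_M^2+\rho\|Ax^+\|^2$ and $\langle h,x\rangle+\|Ax^+-Av\|^2$. Each is at most a constant times the last line. ∎

In particular, $\mathcal T$ is nonexpansive. For the Euclidean core, the lengths $|z^{k+1}-z^k|$ are nonincreasing and their squares sum to at most $CR^2$. This gives the known bound

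$$
r_t^2\le CR^2/t. \tag{12}
$$

Next we compute the mean displacement. Let $\operatorname{sep}(z)$ be the smallest pairwise distance between the primal parts of $z$, $\mathcal Tz$ and $\mathcal T^2z$. Put

$$
\kappa=\frac{d+2}{n(n+2)}\in[n^{-2},n^{-1}].
$$

**Lemma 2.** *Let $\delta\le c$ and $\lambda\le\delta^2$. Apply one pair starting from $z^0$, and let $\bar u^i$ be the primal part of $\mathcal T^iz^0$. Then*

$$
\big\|\mathbf E[e^0+e^1]+2\kappa\delta^2\lambda PV(\bar u^1)\big\|\le C\delta^2\lambda\min\Big\{1,\ \delta+\frac{\sqrt n\,\lambda}{\operatorname{sep}(z^0)}\Big\}.
$$

*Proof.* Condition on $\xi$. Put

$$
q=\|P\xi\|^2,\quad v_i=\langle\xi,V(\bar u^i)\rangle,\quad x_i=\langle\xi,\bar u^i\rangle/\lambda,\quad \tilde x_i=\langle\xi,u^i\rangle/\lambda .
$$

By (6) and nonexpansiveness, $u^i-\bar u^i=O(\delta\lambda)$. Equation (8) and $\lambda\le\delta^2$ then give

$$
e^0=\delta\lambda\,[F'(x_0)-F'(\tilde x_1)]P\xi,\qquad
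e^1=\delta\lambda\,[v_2F''(\tilde x_2)-v_1F''(\tilde x_1)]P\xi+O(\delta^3\lambda).
$$

Define $\hat e^0,\hat e^1$ by replacing $\tilde x_i$ with $x_i$ and dropping the remainder. They have mean zero, and $e^i-\hat e^i=O(\delta^2\lambda)$. Hence $\mathbf E[e^0+e^1\mid\xi]=O(\delta^2\lambda)$ for every $\xi$. Moreover,

$$
\tilde x_1-x_1=\delta q[F'(x_0)-F'(x_1)]+O(\delta^2),\qquad
\tilde x_2-x_2=Y+\delta qv_2F''(x_2)+O(\delta^2),
$$

where, with $[\cdot]_u$ denoting the primal part,

$$
Y=\lambda^{-1}\big\langle\xi,[\mathcal T(\mathcal Tz^0+\mathcal E\hat e^0)]_u-\bar u^2\big\rangle-\delta qv_1F''(x_1).
$$

Suppose $x_0,x_1,x_2$ are pairwise at least 1 apart. Given $\theta$, the three signs that determine $F$ at these points are independent, and $Y$ does not involve the third. Expand by Taylor's formula, average over the signs, and then average over $\theta$. This gives

$$
\begin{aligned}
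\mathbf E[F'(\tilde x_1)\mid\xi]&=-\delta q\textstyle\int f''f'+O(\delta^2)=O(\delta^2),\\
\mathbf E[F''(\tilde x_1)\mid\xi]&=-\delta q\textstyle\int f'''f'+O(\delta^2)=2\delta q+O(\delta^2),\\
\mathbf E[F''(\tilde x_2)\mid\xi]&=\delta qv_2\textstyle\int f'''f''+O(\delta^2)=O(\delta^2).
\end{aligned}
$$

For such $\xi$, therefore,

$$
\mathbf E[e^0+e^1\mid\xi]=-2\delta^2\lambda\,qP\xi\xi^\top V(\bar u^1)+O(\delta^3\lambda).
$$

For $v\ne0$ we have $\Pr(|\langle\xi,v\rangle|<\lambda)\le C\sqrt n\,\lambda/\|v\|$. So the remaining $\xi$ have probability at most $C\sqrt n\,\lambda/\operatorname{sep}(z^0)$.

Finally, $\mathbf E\xi_i^4=3/(n(n+2))$ and $\mathbf E\xi_i^2\xi_j^2=1/(n(n+2))$ for $i\ne j$. In a basis adapted to $P$, these give $\mathbf E[qP\xi\xi^\top]=\kappa P$. ∎

The next lemma is deterministic. It shows that the primal variable seldom stalls while the residual is large.

**Lemma 3.** *Let $\delta\le c$, $T\ge\delta^{-6}$ and $\nu>0$. Let $z^0,\dots,z^T$ be iterates of VAPP-AL with $|z^{k+1}-\mathcal Tz^k|\le\nu$. Suppose some $\hat z$ satisfies $|z^0-\hat z|\le\nu T$ and $|\mathcal T\hat z-\hat z|\le\nu$. Then:*

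*(i) $\sum_{k<T}r_k\le C\nu T^{3/2}$.*

*(ii) All but $C\delta T\log^2T$ indices $k$ satisfy $r_k\le\nu\delta^{-4}$ or $\operatorname{sep}(z^k)\ge\frac12\nu\delta^{-3}$.*

*Proof.* (i) We have $|z^{k+1}-\hat z|\le|\mathcal Tz^k-\mathcal T\hat z|+2\nu$. Hence $|z^k-\hat z|\le3\nu T$ and $r_k\le C\nu T$ for all $k\le T$. Squaring and using Lemma 1 gives

$$
|z^{k+1}-\hat z|^2\le|z^k-\hat z|^2-cr_k^2+C\nu^2T .
$$

Thus $\sum_{k<T}r_k^2\le C\nu^2T^2$, and (i) follows from the Cauchy–Schwarz inequality.

(ii) *Step 1: regular indices.* Put $\vartheta_{ij}=|z^i-z^j|-|\mathcal Tz^i-\mathcal Tz^j|\ge0$ and $\mathcal D_{ij}=\mathcal D(u^i,u^j)$. Lemma 1 gives

$$
\|g^i-g^j\|^2+\mathcal D_{ij}\le C|z^i-z^j|\,\vartheta_{ij}. \tag{13}
$$

For each $1\le h\le T$, telescoping gives $\sum_k\vartheta_{k+h,k}\le|z^h-z^0|+2\nu T\le8\nu T$.

Call $k$ *regular* if $k\le(1-\delta)T$ and $\sum_{|i-k|\le h}\vartheta_{ik}\le h\nu/\delta$ for every $h\in\{1,2,4,\dots\}$ up to $2T$. By Markov's inequality, each such $h$ excludes at most $16\delta T$ indices. So all but $C\delta T\log T$ indices are regular. For regular $k$,

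$$
\frac1h\sum_{|i-k|\le h}\vartheta_{ik}\le\frac{2\nu}\delta\qquad(1\le h\le T). \tag{14}
$$

Now let $k$ be regular with $r_k>\nu\delta^{-4}$. From $|z^{i+1}-z^k|\le|z^i-z^k|+|\mathcal Tz^k-z^k|+\nu$ we get

$$
|z^i-z^k|\le C(i-k)r_k\qquad(i\ge k). \tag{15}
$$

By (13)–(15), $\|g^{k+1}-g^k\|^2\le C\delta^3r_k^2$. Since $g$ is Lipschitz and $\delta$ is small, $\|g(\mathcal Tz^k)-g^k\|\le\delta r_k/2$.

The three differences in $\operatorname{sep}(z^k)$ are $g^k$, $g(\mathcal Tz^k)$ and their sum. If $\|g^k\|\ge\delta r_k$, then $\operatorname{sep}(z^k)\ge\delta r_k/2$, as required. Otherwise call $k$ *stalled*. It remains to count the stalled indices.

Divide them into $O(\log T)$ classes $\bar r<r_k\le2\bar r$, where $\bar r\ge\nu\delta^{-4}$. Fix one class.

*Step 2: an interval for each stalled index.* Let $k$ belong to the class, so that $\|s^k\|\ge3\bar r/4$. Put

$$
\hat u_h=\frac1h\sum_{i=k+1}^{k+h}u^i,\qquad \hat s_h=A\hat u_h-b=\frac{p^{k+h}-p^k}{\rho h}.
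$$

For $h=\lfloor\delta T\rfloor$ we have $\|\hat s_h\|\le C\nu/\delta\le\bar r/4$. Let $N=\lceil\log_2T\rceil$. For $l=0,\dots,N$, let $\tau_l$ be the first $h\ge1$ with

$$
\|\hat s_h\|\le\bar r\Big(\frac12-\frac l{4N}\Big).
$$

Then $1\le\tau_0\le\dots\le\tau_N\le\delta T$. Hence some $l<N$ has $\tau_{l+1}\le2\tau_l$. Fix this $l$, and put $\tau=\tau_{l+1}$ and $I_k=[k,k+\tau_l)$.

Since $\|s^i-s^k\|^2\le\mathcal D_{ik}$, the bounds (13)–(15) give

$$
\frac{\bar r^2}{16}\le\|\hat s_\tau-s^k\|^2\le\frac1\tau\sum_{i=k+1}^{k+\tau}\mathcal D_{ik}\le C\tau\delta^3\bar r^2 . \tag{16}
$$

In particular $\tau\ge c\delta^{-3}$.

*Step 3: the interval contains few stalled indices.* Let $j=k+h\in I_k$ be another member of the class. Since $h<\tau_l$, we have $\|\hat s_h\|\ge\bar r/4$ and $\|\hat s_h\|-\|\hat s_\tau\|\ge\bar r/(4N)$. Therefore

$$
\frac{\rho h\bar r^2}{16N}\le\langle p^j-p^k,\hat s_h-\hat s_\tau\rangle
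=\langle g^j-g^k,\hat u_h-\hat u_\tau\rangle+\langle\nabla G_A(u^j)-\nabla G_A(u^k),\hat u_\tau-\hat u_h\rangle . \tag{17}
$$

The first term on the right is at most $C\delta\tau\bar r^2$, by (15) and because $j,k$ are stalled.

For the second term, add the four convexity inequalities for $G_A$ along the cycle $u^j,u^{i'},u^k,u^i,u^j$. This gives

$$
\langle\nabla G_A(u^j)-\nabla G_A(u^k),u^{i'}-u^i\rangle\le\mathcal D_{i'k}+\mathcal D_{ij}.
$$

Average over $k<i'\le k+\tau$ and $k<i\le j$. The mean of $\mathcal D_{i'k}$ is bounded in (16). The mean of $\mathcal D_{ij}$ obeys the same bound, because $j$ is regular and $|z^i-z^j|\le C\tau\bar r$. So (17) yields $h\le CN\delta\tau$.

Thus $I_k$ contains at most $1+CN\delta\tau\le C'N\delta|I_k|$ members of the class. Take the first member and its interval, then the first member not yet covered, and so on. These intervals are disjoint and lie in $[0,T]$. Each class therefore has at most $C\delta T\log T$ members. Summing over the classes proves (ii). ∎

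The regularizer will act only on $u$. The following lemma shows that this also reduces the dual residual.

**Lemma 4.** *In the setting of Lemma 1, let $G$ be $\mu$-strongly convex, with $0<\mu\le\frac12$. Suppose the points $z^k=\mathcal T^kz^0$, $0\le k\le T$, have diameter at most $\Theta$ in the norm $|\cdot|$. If $T\ge C\mu^{-1}\log(1/\mu)$, then $|\mathcal Tz^T-z^T|\le\mu\Theta$.*

*Proof.* Put $\Delta_k=|z^{k+1}-z^k|$ and $L_k=G_A(u^k)+\langle p^k,s^k\rangle$. Lemma 1 and convexity give, respectively,

$$
\Delta_{k+1}^2+c\mu\|g^k\|^2\le\Delta_k^2,\qquad
L_{k+1}-L_k\ge\rho\|s^{k+1}\|^2-\|g^k\|^2\ge\Delta_k^2-2\|g^k\|^2 .
$$

For $j=k+h\le T$, convexity also gives

$$
L_j-L_k\le\langle g^j,u^j-u^k\rangle+\langle p^j-p^k,s^k\rangle\le C\Theta\Delta_k .
$$

Summing from $k$ to $j-1$, we obtain $h\Delta_j^2\le C\Delta_k^2/\mu+C\Theta\Delta_k$. With $h=\lceil8C/\mu\rceil$, this and $\Delta_j\le\Delta_k$ imply $\Delta_j\le\max\{\Delta_k/2,\mu\Theta\}$. Since $\Delta_0\le\Theta$, it suffices to apply this $\lceil\log_2(1/\mu)\rceil$ times. ∎

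We can now analyze a whole stage.

**Lemma 5.** *Assume (11). Suppose $|z^0-\hat z|\le D$ and $|\mathcal T\hat z-\hat z|\le D/T$. Apply a stage $(D,T)$. With probability at least $1-2/\ell$, one of the following holds:*

*(a) $r_k\le\delta^{-6}D/T$ for some $k\le T$.*

*(b) Some $y\in U\times\mathbf R^m$ satisfies $|z^T-y|\le\sqrt\delta D$ and $|\mathcal Ty-y|\le\ell^{16}D/T$.*

*Proof.* Divide $z,U,b$ by $D$ and replace $G$ by $G(D\,\cdot)/D^2$. We may thus assume $D=1$. Choose $\nu=C\delta\lambda\ge\delta\lambda$ to bound every $|\mathcal Ee^k|$. By (10) and (11),

$$
\nu T\ge1,\qquad \nu\sqrt T\le\delta,\qquad \nu\delta^{-4}\le\delta^{-6}/T . \tag{18}
$$

In particular, Lemma 3 applies to every realization.

*Step 1: a regularized trajectory.* With probability at least $1-6n/\ell^2\ge1-1/\ell$, some $a\in\zeta+\ell^3\mathbf Z^n$ satisfies $\|\hat u-a\|_\infty\le\bar x$. Fix such a $\zeta$, and put

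$$
W(u)=\mu\sum_jw(u_j-a_j),\qquad \mu=\frac{\kappa n^2\ell^2}T\in\Big[\frac{\ell^2}T,\frac{n\ell^2}T\Big].
$$

On the box $\Omega=\{u:\|u-a\|_\infty\le\bar x+2\ell\}$ we have $\nabla W=\kappa\delta^2\lambda V$.

Let $\mathcal T_Wz=\mathcal Tz-\mathcal EP\nabla W(u)$ be the Euclidean step for the objective $G+W$. The Lipschitz constant of $\nabla W$ is below $\eta/2$, so Lemmas 1 and 4 apply to $\mathcal T_W$. Put $\hat z^k=\mathcal T_W^k\hat z$ and $y^k=\mathcal T_W^kz^0$. By nonexpansiveness,

$$
|y^k-\hat z^k|\le1,\qquad |\hat z^{k+1}-\hat z^k|\le\frac1T+C\mu\sqrt n\,\ell^3\le\frac{\ell^7}T .
$$

For $k\le T$, Lemma 1 applied to $\hat z^k$ and $\hat z$ gives

$$
c\langle\nabla W(\hat u^k)-\nabla W(\hat u),\hat u^k-\hat u\rangle\le|\hat z^k-\hat z|^2-|\hat z^{k+1}-\hat z^1|^2\le4\ell^{14}/T .
$$

If $\|\hat u^k-a\|_\infty>\bar x+\ell$, one coordinate alone makes the left side at least $c\mu\ell^{11}(\ell-1)\ell\ge c\ell^{15}/(2T)$. This is impossible for large $\ell$. Consequently, every point within $|\cdot|$-distance 2 of some $y^k$, $k\le T$, has its primal part in $\Omega$.

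Apply Lemma 4 to $(y^k)$ with $\Theta=\ell^7+2$. Together with the bound on $w'$, it gives

$$
|\mathcal Ty^T-y^T|\le\mu(\ell^7+2)+C\mu\sqrt n\,\ell^{12}\le\ell^{16}/T . \tag{19}
$$

*Step 2: the iterates follow this trajectory.* Put $X_k=z^k-y^k$ and $\tilde e^k=e^k+P\nabla W(u^k)$. Then

$$
X_{k+1}=Y_k+\mathcal E\tilde e^k,\qquad Y_k=\mathcal T_Wz^k-\mathcal T_Wy^k .
$$

Let $k_*$ be the first even $k$ for which $k=T$, or $|X_k|>1$, or $r_k\le\nu\delta^{-4}$.

Let $k<k_*$ be even. Then $u^k\in\Omega$, so $\|\tilde e^k\|\le C\nu$ and $|X_{k+1}|\le2$. Hence also $u^{k+1}\in\Omega$ and $\|\tilde e^{k+1}\|\le C\nu$.

Write $\chi_i=|Y_i-X_i|$. Lemma 1 gives $|Y_i|^2\le|X_i|^2-c\chi_i^2$. Both $Y_k$ and $Y_{k+1}$ lie within $\chi_k+\chi_{k+1}+C\nu$ of $X_k$. Expand the two squares, and absorb the terms $C\nu\chi_i$ into $-c\chi_i^2$ at a cost $C\nu^2$. In the inner product of $|\cdot|$, the result is

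$$
|X_{k+2}|^2\le|X_k|^2+2\langle X_k,\mathcal E(\tilde e^k+\tilde e^{k+1})\rangle+C\nu^2 . \tag{20}
$$

Let $\mathbf E_k$ denote expectation over the pair starting at $k$, and put $b_k=\|\mathbf E_k[\tilde e^k+\tilde e^{k+1}]\|$. The points $u^k$ and $u^{k+1}$ lie within $r_k+C\nu$ of the primal part of $\mathcal Tz^k$. Lemma 2 and (7) therefore give

$$
b_k\le C\delta^2\lambda\Big(\min\Big\{1,\delta+\frac{\sqrt n\,\lambda}{\operatorname{sep}(z^k)}\Big\}+r_k+\nu\Big).
$$

Outside the exceptional set of Lemma 3, $\operatorname{sep}(z^k)\ge\lambda/(2\delta^2)$, so the minimum is $O(\delta)$. Lemma 3 and (18) now give, for every realization,

$$
\sum_{k<k_*,\ k\text{ even}}b_k\le C\delta^3\lambda T\log^2T=Cn^2\ell^{15}\delta\log^2T .
$$

Put $Z_k=(|X_k|^2+\delta^2)^{1/2}$. By (20) and concavity of the square root, $\mathbf E_kZ_{k+2}\le Z_k+Cb_k+C\nu^2/\delta$ for even $k<k_*$. Summing up to this bounded stopping time,

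$$
\mathbf EZ_{k_*}\le\delta+Cn^2\ell^{15}\delta\log^2T+CT\nu^2/\delta\le\ell^{17}\delta .
$$

By Markov's inequality, $|X_{k_*}|\le\ell^{18}\delta\le\sqrt\delta<1$ with probability at least $1-1/\ell$. On this event either $r_{k_*}\le\nu\delta^{-4}$ or $k_*=T$. The first case gives (a), by (18). The second gives (b) with $y=y^T$, by (19). ∎

**Proof of Theorem 1.** Let $S$ be the number of stages. For $i<S$,

$$
\sqrt\delta\,\ell^{-17}T_i\le T_{i+1}\le\sqrt\delta\,\ell^{-16}T_i .
$$

Hence the stages use at most $2T_0\le t$ iterations, and

$$
S\le\frac{2\log t}{\log(1/\delta)},\qquad \ell^{16}\frac{D_i}{T_i}\le\frac{D_{i+1}}{T_{i+1}}\le\ell^{17}\frac{D_i}{T_i}.
$$

The two distance hypotheses of Lemma 5 hold initially, with $\hat z$ a saddle point. Conclusion (b) for stage $i$ gives these hypotheses for $(D_{i+1},T_{i+1})$.

So, outside an event of probability at most $2S/\ell\le\alpha$, either (a) occurs in some stage, or the hypotheses hold for $(D_S,T_S)$ at the end. In the second case the current iterate has residual at most $CD_S\le C\delta^{-6}D_S/T_S$, since $T_S<\delta^{-6}$. In both cases,

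$$
\min_{k\le t}r_k\le C\delta^{-6}\ell^{17S}\frac Rt\le\frac{CR}t\exp\big(241\sqrt{\log t\,\log\ell}\big).
$$

Squaring and substituting the value of $\ell$ completes the proof. ∎

## 4 Lower Complexity Bounds

By scaling, we take $R=1$ in the proofs. All our examples come from one family. Let $o\in\mathbf R^n$, let $Q\in\mathbf R^{n\times d}$ have orthonormal columns, and let $0<\omega\le\sqrt\beta/4$. Put

$$
U=o+\operatorname{range}Q,\qquad A=\omega Q^\top,\qquad b=Ao,\qquad G(u)=\tfrac{\omega^2}2\|u-o\|^2 . \tag{21}
$$

The saddle point is $(o,0)$. These problems satisfy Assumption 1 and (4), as well as the coercivity and interiority assumptions of [18].

Write $u=o+Qx$, $y=(x,p)\in\mathbf R^{2d}$ and $\tilde K_k(x)=K^k(o+Qx)$. Then (5) becomes

$$
\nabla\tilde K_k(x^{k+1})=\nabla\tilde K_k(x^k)-2\omega^2x^k-\omega p^k,\qquad p^{k+1}=p^k+\rho\omega x^{k+1}. \tag{22}
$$

Since $r_k=\omega\|(x^k,p^k+2\omega x^k)\|$, we have

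$$
r_k\ge\tfrac\omega2\|y^k\|,\qquad \|y^{k+1}-y^k\|\le C\omega\|y^k\|. \tag{23}
$$

### 4.1 Arbitrary cores and fixed cores

The first two bounds adapt the slowly rotating examples used for Euclidean methods [4, 6, 10].

**Theorem 2.** *Let $n,t\ge1$ and $R>0$.*

*(i) There is an instance of radius $R$ on which every sequence of cores satisfying Assumption 2, however chosen, gives $\min_{k\le t}r_k^2\ge cR^2/t^2$.*

*(ii) There is an instance of radius $R$ on which every fixed core satisfying Assumption 2 gives $\min_{k\le t}r_k^2\ge cR^2/t$.*

*Proof.* Take $o=0$, $Q=I$ and $\|y^0\|=1$.

(i) Choose $\omega=c/t$ with $c$ small. Then (23) gives $\|y^k\|\ge\frac12$ and $r_k\ge\omega/4$ for $k\le t$.

(ii) Put $\Lambda_k=D_K(0,x^k)+\|p^k\|^2/(2\rho)$, which is comparable to $\|y^k\|^2$. The three-point identity for $D_K$, together with (22) and (23), gives

$$
\Lambda_{k+1}-\Lambda_k=-D_K(x^{k+1},x^k)-2\omega^2\langle x^k,x^{k+1}\rangle+\tfrac{\rho\omega^2}2\|x^{k+1}\|^2\ge-C\omega^2\Lambda_k .
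$$

With $\omega^2=c/t$ and $c$ small, $\Lambda_k\ge\Lambda_0/2$ for $k\le t$. Now apply (23). ∎

The Jacobian quadratic cores in Section 5 of [18] have a Bregman distance that does not depend on $k$, so part (ii) covers them.

### 4.2 Prescheduled cores

**Theorem 3.** *Let $t\ge3$ and $R>0$, and consider any schedule in dimension $n$.*

*(i) If all its cores are quadratic, then some instance of radius $R$ satisfies*

$$
\Pr\Big(\min_{k\le t}r_k^2\ge cR^2t^{-1-1/n}\Big)\ge\tfrac45 .
$$

*(ii) If $n\ge Ct^3\log t$, then, whether or not the cores are quadratic, some instance of radius $R$ satisfies*

$$
\Pr\Big(\min_{k\le t}r_k^2\ge cR^2/t\Big)\ge\tfrac45 .
$$

Part (ii) is matched by (12). By Theorem 1, its condition on the dimension cannot be replaced by a subpolynomial one.

The proof needs two lemmas. We use Rademacher's theorem and the change of variables formula for bi-Lipschitz maps. Put $\omega^2=\beta/(16t)$ and $H_k=\nabla^2\tilde K_k$, which exists almost everywhere.

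**Lemma 6.** *Fix the cores, $o$ and $Q$. Let $y^0$ be uniform in the unit ball $\mathbb B\subset\mathbf R^{2d}$.*

*(i) For $k\le t$, we have $\|y^k\|\le C^t$, and $y^k$ has density at most $C^{dt}/\operatorname{vol}\mathbb B$.*

*(ii) Let $\mathcal G$ be the event that $\|H_k(x^k)-H_k(x^{k+1})\|\le2\omega^2$ for all $k<t$. Then*

$$
\Pr\Big(\mathcal G\ \text{ and }\ \min_{k\le t}\|y^k\|^2\le\tfrac12(20t)^{-1/d}\Big)\le\tfrac1{10}.
$$

*Proof.* The maps $\nabla\tilde K_k$ and $\nabla\tilde K_k-2\omega^2I$ are strongly monotone and Lipschitz. So (22) defines a bi-Lipschitz bijection of $\mathbf R^{2d}$. Its dual update is a shear, and its Jacobian determinant is almost everywhere

$$
\det\big(H_k(x^k)-2\omega^2I\big)\big/\det H_k(x^{k+1}).
$$

This is at least $c^d$. Together with (23), that proves (i).

On $\mathcal G$ we have $H_k(x^k)-2\omega^2I\succeq(1-4\omega^2/\beta)H_k(x^{k+1})$. The Jacobian determinant of $y^0\mapsto y^k$ is then at least $(1-\frac1{4t})^{dt}\ge2^{-d}$. Hence $\Pr(\mathcal G,\ \|y^k\|\le a)\le(2a^2)^d$ for every $a>0$. Take $2a^2=(20t)^{-1/d}$ and sum over $0\le k\le t$. ∎

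To verify $\mathcal G$ we need concentration of the Hessian, which has no assumed continuity. We use two standard inequalities [14]. For a 1-Lipschitz function $\varphi$, the probability that $|\varphi-\mathbf E\varphi|>a$ is at most $2e^{-a^2/2}$ under the standard Gaussian law, and at most $2e^{-cna^2}$ under the uniform law on the unit sphere of $\mathbf R^n$.

**Lemma 7.** *Let $K$ be convex on $\mathbf R^n$ with 2-Lipschitz gradient, and let $R_0>0$. Let $o\sim N(0,R_0^2I)$, and let $Q$ be an independent uniformly random orthonormal $d$-frame. There is a number $h=h(K,R_0)$ such that, for $0<a\le1$,*

$$
\Pr\big(\|Q^\top\nabla^2K(o)Q-hI\|>a\big)\le C^de^{-cna^2}.
$$

*Proof.* Write $o=R_0v$ and $\Psi(v)=(\nabla K(R_0v)-\nabla K(0))/(2R_0)$. Then $0\preceq\nabla\Psi\preceq I$ almost everywhere, and $\|\Psi(v)\|\le\|v\|$.

For $|\tau|\le\frac12$, the map $v\mapsto v+\tau\Psi(v)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives

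$$
1=\mathbf E\Big[\det(I+\tau\nabla\Psi)\exp\big(-\tau\langle v,\Psi\rangle-\tfrac{\tau^2}2\|\Psi\|^2\big)\Big].
$$

Let $\mathcal A$ be the event $\|v\|\le2\sqrt n$, whose complement has probability at most $2e^{-n/2}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,

$$
\mathbf E\big[\mathbf 1_{\mathcal A}\exp\big(\tau(\operatorname{tr}\nabla\Psi-\langle v,\Psi\rangle)\big)\big]\le e^{3\tau^2n}.
$$

Taking $\tau=\pm a/6$ yields

$$
\Pr\big(\mathcal A,\ |\operatorname{tr}\nabla\Psi-\langle v,\Psi\rangle|>an\big)\le2e^{-na^2/12}.
$$

The function $\langle v,\Psi(v)\rangle$ is $4\sqrt n$-Lipschitz on the ball of radius $2\sqrt n$. Compose it with the projection onto this ball and apply Gaussian concentration. It follows that $n^{-1}\operatorname{tr}\nabla^2K(o)$ lies within $4a$ of a fixed number $h$, except with probability $Ce^{-cna^2}$.

Now condition on $o$ and put $H=\nabla^2K(o)$. For a unit vector $x\in\mathbf R^d$, the vector $Qx$ is uniform on the sphere. So $\langle Qx,HQx\rangle$ lies within $a$ of $n^{-1}\operatorname{tr}H$, except with probability $2e^{-cna^2}$.

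Apply this on a $\frac14$-net of the unit sphere of $\mathbf R^d$ with at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. The total deviation is thus at most $6a$. Replacing $a$ by $a/6$ finishes the proof. ∎

**Proof of Theorem 3.** We draw an instance independently of the schedule, and prove the estimate for every fixed sequence of cores. Fubini's theorem then gives one instance for which it holds over the randomness of the schedule. In both parts, $y^0$ is uniform in $\mathbb B$.

(i) Take $d=n$, $Q=I$ and $o=0$. Each $H_k$ is constant, so $\mathcal G$ always holds. Lemma 6(ii) and (23) give the claim.

(ii) Take $d=\lceil\log t\rceil$, and let $R_0=C^t$ be the radius bound in Lemma 6(i). Draw $o$ and $Q$ as in Lemma 7, independently of $y^0$. Put $h_k=h(K^k,R_0)$.

Given $Q$, call a point $u$ *$k$-bad* if $\nabla K^k$ is not differentiable at $u$, or if

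$$
\|Q^\top\nabla^2K^k(u)Q-h_kI\|>\omega^2 .
$$

By Lemma 7, $o$ is $k$-bad with probability at most $C^de^{-cn/t^2}$.

Fix $x$ with $\|x\|\le R_0$. Given $Q$, the likelihood ratio of $o+Qx$ with respect to $o$ has second moment $e^{\|x\|^2/R_0^2}\le e$. The Cauchy–Schwarz inequality therefore gives, with new constants,

$$
\Pr(o+Qx\text{ is }k\text{-bad})\le C^de^{-cn/t^2}.
$$

The iterates depend on $(o,Q)$, but Lemma 6(i) bounds their conditional density and support uniformly in $(o,Q)$. Integrating the last estimate over the ball of radius $R_0$ in $\mathbf R^{2d}$, we obtain for all $j\le t$ and $k<t$

$$
\Pr(u^j\text{ is }k\text{-bad})\le C^{dt}R_0^{2d}\,C^de^{-cn/t^2}\le\exp\big(C't\log t-cn/t^2\big).
$$

If $n\ge Ct^3\log t$ with $C$ large enough, this is at most $1/(20t)$.

So, with probability at least $\frac9{10}$, neither $u^k$ nor $u^{k+1}$ is $k$-bad for any $k<t$. On that event $\mathcal G$ holds. Lemma 6(ii) then shows that, with probability at least $\frac45$,

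$$
\min_{k\le t}\|y^k\|^2\ge\tfrac12(20t)^{-1/d}\ge\frac1{40e}.
$$

By (23), $\min_{k\le t}r_k^2\ge c/t$. ∎

## 5 Conclusion

For smooth convex problems with affine $U$, we have determined the best-iterate exponent of VAPP-AL under prescheduled cores in two regimes. It is 2 in subpolynomial dimension and 1 once $n\ge Ct^3\log t$. For $n\ge2$, reaching exponent 2 requires cores that both vary and are nonquadratic, which is the combination that [18] permits.

These are worst-case statements for a given horizon and radius. The constants in Theorem 1 are far too large for computation, and its cores are not separable. We have not proved acceleration for nonsmooth $J$, for the last iterate, or for deterministic or separable schedules. Theorem 3(ii) relies on the schedule being independent of the starting point. The best exponent for polynomial dimensions below $t^3\log t$ also remains open.
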